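# A PROOF BY ONE INEQUALITY THAT SELF-ORGANIZATION INCREASES THE LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Suppose that patterns come from $s$ classes, called images, and that each image has a distribution of known form with an unknown parameter. When the sample carries no labels, estimating these parameters and the a priori probabilities of the images is the problem of self-organization. Shlezinger [1] treated it by alternating recognition with learning, a procedure now known as the EM algorithm for finite mixtures. His main theorem (Theorem 1 of [1]) says that an iteration which changes the parameters strictly increases the likelihood. The learning problems are understood there to have unique solutions.

The proofs of this theorem known to us use the concavity of the logarithm twice. The first use passes from the likelihood to an auxiliary function, and the second shows that the new a priori probabilities improve that function. The proof below needs neither step. We give a random pattern two independent labels, so that the a priori probabilities cancel by symmetry. The theorem, including its strictness, then follows from one application of $\log x\le x-1$.

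We also derive the remaining theorems of [1], under the boundedness and regularity assumptions stated with them. The last section compares the proof with the shortest earlier one.

## FORMULATION OF THE PROBLEM

Let $v_1,\dots,v_m$ be the sample. The $k$-th image has a finite nonnegative density $p(v/a_k)$, whose parameter $a_k$ ranges over an arbitrary set. Its a priori probability is $p_k\ge0$, and $\sum_k p_k=1$. For $A=\{a_1,\dots,a_s;\,p_1,\dots,p_s\}$ put

$$P_i=\sum_{k=1}^s p_k\,p(v_i/a_k),\qquad L(A)=\sum_{i=1}^m\log P_i. \tag{1}$$

The aim is to increase $L$, starting from a value of $A$ for which all $P_i>0$. Individual densities and a priori probabilities may vanish. Logarithms are natural, and terms of weight zero are omitted from weighted sums.

## THE SELF-ORGANIZATION ALGORITHM

An iteration takes $A=A^{(t)}$ to $A'=A^{(t+1)}$. A prime will mark any quantity computed from $A'$.

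**Stage 1 (recognition).** Compute the a posteriori probabilities

$$\alpha_{ik}=\frac{p_k\,p(v_i/a_k)}{P_i}. \tag{2}$$

**Stage 2 (learning).** Put

$$p'_k=\frac1m\sum_{i=1}^m\alpha_{ik}, \tag{3}$$

and take for $a'_k$ a maximizer, assumed to exist, of

$$l_k(a)=\sum_{i=1}^m\alpha_{ik}\log p(v_i/a).$$

The total gain from learning is

$$G=\sum_{k=1}^s\bigl[l_k(a'_k)-l_k(a_k)\bigr]\ge0. \tag{4}$$

If $\alpha_{ik}>0$, then $p_k$, $p'_k$ and $p(v_i/a_k)$ are positive. So is $p(v_i/a'_k)$, because $l_k(a'_k)\ge l_k(a_k)>-\infty$. Hence all $P'_i>0$, and the iteration can be continued.

Strict increase requires a condition on ties:

**(U)** For every $k$, either $a'_k=a_k$ or $l_k(a'_k)>l_k(a_k)$.

This holds when the maximizers are unique, as is tacitly assumed in [1] in the equality case of its inequality (10). It also holds if the old parameter is kept whenever it is a maximizer. It cannot be omitted. For example, take one image, normal with mean $a^2$ and unit variance, and the single pattern $v_1=1$. Stage 2 may then replace $a=1$ by $a=-1$ without changing $L$.

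## BASIS OF THE ALGORITHM

**Theorem 1.** Every iteration satisfies $L(A')-L(A)\ge G\ge0$. If (U) holds and $A'\ne A$, then $L(A')>L(A)$.

**Proof.** Choose $i$ uniformly from $1,\dots,m$. Given $i$, choose two labels $j,k$ independently from the distribution $(\alpha_{i1},\dots,\alpha_{is})$. By (3), each label has distribution $p'$. On the outcomes of positive probability define the positive random variable

$$X=\frac{\alpha'_{ij}}{\alpha_{ij}}\cdot\frac{p_k}{p'_k}
=\frac{P_i}{P'_i}\cdot\frac{p(v_i/a'_j)}{p(v_i/a_j)}\cdot\frac{p'_j}{p_j}\cdot\frac{p_k}{p'_k}. \tag{5}$$

Averaging the first expression over $j$, and using $\sum_j\alpha'_{ij}=1$, gives

$$\mathsf E(X\mid i,k)\le \frac{p_k}{p'_k},\qquad\text{so}\qquad \mathsf EX\le\sum_k p_k=1. \tag{6}$$

In the second expression, the last two factors cancel in $\mathsf E\log X$, since $j$ and $k$ have the same distribution. Therefore

$$L(A)-L(A')+G=m\,\mathsf E\log X\le m\,\mathsf E(X-1)\le0. \tag{7}$$

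Suppose that (U) holds and $L(A')=L(A)$. Then $G=0$, so $a'_k=a_k$ for all $k$. Also (7) is an equality, so $X\equiv1$, and (6) gives $p'_k\le p_k$ for all $k$. Both sides sum to one, so $A'=A$. The theorem is proved.

The inequalities in (6) merely allow for omitted terms of weight zero, and they are equalities when all $\alpha_{ik}>0$. The only analytic fact used is that $\log x\le x-1$, with equality only at $x=1$.

Some fact of this strength must enter any proof. Take $m=s$ and fixed densities with $p(v_i/a_k)=1$ for $i=k$ and $0$ otherwise. Then $p'_k=1/s$, and Theorem 1 says that $p_1\cdots p_s<s^{-s}$ unless all $p_k$ are equal. This is the inequality between the arithmetic and geometric means.

**Corollary.** If the sequence $L(A^{(t)})$ is bounded above, then $L(A^{(t+1)})-L(A^{(t)})\to0$.

**Proof.** The sequence is nondecreasing and bounded, so it converges.

We turn to the other results of [1]. Write $\vec\alpha$ for the array $(\alpha_{ik})$ and $|\cdot|$ for the Euclidean norm.

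**Theorem 2.** Every iteration satisfies

$$|\vec\alpha'-\vec\alpha|^2\le4\,[L(A')-L(A)].$$

In particular, if $L(A^{(t)})$ is bounded above, then $\vec\alpha^{(t+1)}-\vec\alpha^{(t)}\to0$.

**Proof.** Write $X=YZ$, with $Y=\alpha'_{ij}/\alpha_{ij}$ and $Z=p_k/p'_k$. Then

$$\log X\le2(\sqrt Y-1)+(Z-1),\qquad \mathsf EZ\le1.$$

Each of the arrays $\vec\alpha$ and $\vec\alpha'$ has total sum $m$. The identity in (7) therefore gives

$$L(A')-L(A)\ge 2m-2\sum_{i,j}\sqrt{\alpha_{ij}\alpha'_{ij}}=\sum_{i,j}\Bigl(\sqrt{\alpha'_{ij}}-\sqrt{\alpha_{ij}}\Bigr)^2.$$

It remains to note that $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$. The theorem is proved.

Suppose now that the outcome of Stage 2 is determined by $\vec\alpha$, so that $\vec\alpha^{(t+1)}=F(\vec\alpha^{(t)})$ for some map $F$. Let $S$ be the set of fixed points of $F$. As in [1], call $S$ *stable* if every sequence with $|\vec\alpha_n-F(\vec\alpha_n)|\to0$ satisfies $\operatorname{dist}(\vec\alpha_n,S)\to0$.

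**Corollary.** If $L(A^{(t)})$ is bounded above and $S$ is finite and stable, then $\vec\alpha^{(t)}$ converges to a point of $S$.

**Proof.** Choose $\delta>0$ smaller than every distance between distinct points of $S$. By Theorem 2 and stability, $\operatorname{dist}(\vec\alpha^{(t)},S)\to0$. For large $t$, both this distance and the length of the step are less than $\delta/3$. From then on, the point of $S$ nearest to $\vec\alpha^{(t)}$ cannot change, and it is the limit.

**Theorem 3.** Let $\vec\alpha\in S$, and let $A^*$ be obtained from $\vec\alpha$ by Stage 2. Assume that all $p_k^*>0$. Assume also that each $a_k^*$ is an interior point of a Euclidean parameter set, and that the functions $p(v_i/\cdot)$ are differentiable there. Then $A^*$ satisfies the likelihood equations

$$\frac{\partial L}{\partial a_k}=0,\qquad\frac{\partial L}{\partial p_k}=m\quad(k=1,\dots,s),\qquad\sum_k p^*_k=1.$$

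**Proof.** Since $\vec\alpha$ is fixed by $F$, formula (2) holds at $A^*$. Differentiating (1) there and using (3), we obtain

$$\frac{\partial L}{\partial p_k}=\sum_i\frac{\alpha_{ik}}{p_k^*}=m,\qquad
\frac{\partial L}{\partial a_k}=\sum_i\frac{p_k^*}{P_i}\,\nabla p(v_i/a_k^*)=\nabla l_k(a_k^*)=0.$$

In the second sum, terms with $\alpha_{ik}=0$ vanish, because $p(v_i/\cdot)$ then attains its minimum value zero at $a_k^*$. The normalization follows from (3). The theorem is proved.

The discussion following Theorem 3 in [1] adds that the limit must be a maximum of $L$. This is known to be false in general (see [2]), and we do not claim it. For example, take two normal images with unit variance and unknown means, and the patterns $\pm2$. The algorithm leaves $A=\{0,0;\frac12,\frac12\}$ unchanged. Yet along $a_1=-a_2=u$ we have

$$L=\text{const}+2\log\cosh2u-u^2=\text{const}+3u^2+O(u^4).$$

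## OTHER PROOFS OF THE THEOREM

The proof in [1] splits $L$ into three sums and estimates each. Two of the estimates rest on a lemma about the maximum of $\sum_k c_k\log x_k$ when $\sum_k x_k$ is fixed. The corresponding inequality for polynomials with nonnegative coefficients is due to Baum and Eagon [3]. The general algorithm for incomplete data was given in [4], and the case of finite mixtures is treated in [5].

The shortest earlier proof known to us is the usual one by Jensen's inequality (see [6, Section 2.2]). For positive densities and a priori probabilities it reads

$$L(A')-L(A)=\sum_i\log\sum_k\alpha_{ik}\frac{p'_k\,p(v_i/a'_k)}{p_k\,p(v_i/a_k)}
\ \ge\ G+m\sum_k p'_k\log\frac{p'_k}{p_k}\ \ge\ G. \tag{8}$$

General accounts of EM display only the first inequality, since they define the second stage as a maximization of the auxiliary function. To obtain the theorem of [1], one must also show that the explicit rule (3) improves that function. This is the second inequality, which is Shlezinger's lemma. The free-energy argument [7] and its recent formulation in terms of coding [8] need the same supplement.

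The proof of Theorem 1 replaces the two concavity estimates in (8) by one, and dispenses with the auxiliary function and with any extremal property of (3). This is the sense in which it is simpler. The saving is modest, since (8) is already short, and it costs one extra random label.

The two arguments are related. The quantity $-m\,\mathsf E\log X$ is the sum of the two Kullback–Leibler divergences discarded in (8). Exact formulas for the gain in terms of such divergences are known; the closest we have seen is Proposition 3.2 of Zhu and Hunter [9], for a smoothed version of the algorithm. The use of conditionally independent copies with equal marginals is borrowed from entropy proofs of inequalities for graph homomorphisms [10]. We have not found the variable (5), or the resulting proof of Theorem 1, in the literature. No novelty is claimed for the derivations that follow Theorem 1. They use standard devices, and the convergence corollary follows the reasoning of [1].

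## REFERENCES

1. M. I. Shlezinger, "The interaction of learning and self-organization in pattern recognition," Kibernetika, 4, no. 2, 81–88, 1968.
2. C. F. J. Wu, "On the convergence properties of the EM algorithm," Ann. Statist., 11, 95–103, 1983.
3. L. E. Baum and J. A. Eagon, "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology," Bull. Amer. Math. Soc., 73, 360–363, 1967.
4. A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," J. Roy. Statist. Soc. B, 39, 1–38, 1977.
5. J. Grim, "On numerical evaluation of maximum-likelihood estimates for finite mixtures of distributions," Kybernetika, 18, no. 3, 173–190, 1982.
6. A. Roche, "EM algorithm and variants: an informal tutorial," arXiv:1105.1476.
7. R. M. Neal and G. E. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in: Learning in Graphical Models, Kluwer, 355–368, 1998.
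8. C. R. Rojas and O. Varlakova, "A coding interpretation of the EM algorithm," arXiv:2612.42895.
9. X. Zhu and D. R. Hunter, "Theoretical grounding for estimation in conditional independence multivariate finite mixture models," arXiv:1504.04901.
10. B. Szegedy, "An information theoretic approach to Sidorenko's conjecture," arXiv:1406.6738.

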